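\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=28mm]{geometry}
\allowdisplaybreaks[1]

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\epsilon}
\newcommand{\bs}{{\sqcup}}
\newcommand{\cons}{{:}}
\newcommand{\from}{\leftarrow}
\newcommand{\bsigma}{\bar{\sigma}}

\begin{document}

\title{\Large Structural Information and Kolmogorov Complexity:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ishikawa measures the information in an object by the size $I$ of the smallest
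diagram that represents it. His main result compares this measure, for binary
strings and relative to zero and successor, with Kolmogorov complexity $K$.
It has four parts: diagrams emulate Turing machines; $I\le 6K+O(1)$; a string
can be computed from an effective description of a diagram representing it;
and $K=O(I)$. We give a short, self-contained proof of the first three.
A single translation of Horn rules into diagrams replaces the separate
constructions of the original emulation, and decoding takes one paragraph.

The fourth part is false as stated: the same translation gives
$I=O(K/\log K)$. We prove that $K/\log K$ is the exact order of $I$ when maps
are strictly typed, that is, when inclusions and regroupings of products are
not available for free. This lower bound and the decoding assume, as the
original proof does, that no arrow enters the prescribed one-point sets.
\end{abstract}

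\section{Introduction}

How much information does a diagram hold?
In \cite{Ishikawa}, Ishikawa represents an object as a subset of a set, and
describes the subset by a diagram: a system of equations built from images,
inverse images, unions, and intersections. The maps must be composed from
given structure maps, and their least total size is the structural information
of the object. Strings play no special part in this definition, so they
provide a test for it. Let $I(\bsigma)$ be the structural information of a
binary string $\sigma$ relative to zero and successor, and let $K_U(\sigma)$ be
its Kolmogorov complexity with respect to a universal machine $U$.
The main result of \cite{Ishikawa} states that the two are equivalent.

\subsection{Equivalent up to What?}

That result consists of the following assertions.
\begin{enumerate}[I.]
\item Emulation: every Turing machine is emulated by a finite diagram
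(Theorem~1 there).
\item Upper bound: $I(\bsigma)\le 6K_U(\sigma)+c_U$, with a version for
arbitrary machines (Theorem~2 and Corollary~1 there).
\item Decoding: one Turing machine recovers $\sigma$ from the description of
any diagram that represents it (first half of Theorem~3 there).
\item Lower bound: $K_U(\sigma)\le d_U I(\bsigma)+e_U$
(second half of Theorem~3 there).
\end{enumerate}
We prove I, II, and III in full, with II strengthened to
$I(\bsigma)=O(K_U(\sigma)/\log K_U(\sigma))$.
We do not prove IV, because this stronger bound refutes it.
The original argument for IV takes for granted that a diagram of size $n$ can
be written in $O(n)$ bits. However, the size does not charge for saying which
sets an arrow joins, and these choices can carry about $n\log n$ bits.
In place of IV we prove
\[
K_U(\sigma)\le d_U\, I(\bsigma)\log (I(\bsigma)+2)+e_U ,
\]
which has the best possible order. This inequality assumes that maps are
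strictly typed. Like III, it also assumes that no arrow enters a prescribed
one-point set. Both conventions are stated in \ref{sec:conv}; neither is
needed for I, II, or the refutation of IV.

\subsection{Related Work}

The only earlier proof of I--III that we know is Ishikawa's.
It stores the history of a machine cell by cell, maintains an invariant on the
rows of this table, and uses a proposition on graded sets together with six
lemmas, each constructing a diagram for one task. Its decoder passes through
an infinite system of Boolean constraints, a rank function, and finite sets of
witnesses.

Our tools are classical, and most come from logic programming.
T\"arnlund \cite{Tarnlund} simulated Turing machines by Horn clauses, and
Andr\'eka and N\'emeti \cite{AN} showed that Horn clauses need no auxiliary
function symbols to define the computable functions. The construction of a
least fixed point by stages is that of van Emden and Kowalski \cite{EK}, and
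reading rules as equations is Clark's completion \cite{Clark}.
A step counter that forces a unique solution already appears in
\cite{Ishikawa}, and is akin to the level mappings of \cite{Bezem}.
Keeping a tape as two numbers is standard; see Minsky \cite{Minsky}.

The block method by which we write $n$ bits with $O(n/\log n)$ rules is the one
used for word chains by Berstel and Brlek \cite{BB}, and goes back to Brauer's
addition chains \cite{Brauer}. Chaitin \cite{Chaitin} found the same
logarithmic factor when the size of a Turing machine is its number of states.
What we add is the application of these ideas to diagrams, and the resulting
correction. No result of these papers, or of \cite{Ishikawa}, is assumed in
our proofs.

\subsection{Overview of the Proof}

A Horn rule is an intersection of inverse images followed by an image, and
alternative rules form a union. A list of rules is therefore already a
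diagram. Its equations may have unwanted solutions, but one step counter,
attached to all the rules at once, removes them. To emulate a machine we then
only have to write its transitions as rules. In the other direction, iterating
the equations of any diagram from the empty sets enumerates a solution, and
the string can be read from that solution.

Section~\ref{sec:def} recalls the definitions, and
section~\ref{sec:rules} gives the translation.
Section~\ref{sec:kolm} proves I--III, refutes IV, and ends with the corrected
lower bound. Section~\ref{sec:disc} explains why that bound needs a convention
on typing.

\section{Diagrams and Their Information Measure}\label{sec:def}

\subsection{Definitions}

We give the definitions of \cite{Ishikawa} for the structure maps
$0:\one\to\N$ and $\suc:\N\to\N$. Here $\N=\{0,1,2,\dots\}$, $\one=\{0\}$, and
$\two=\{0,1\}$. Logarithms are to base $2$.

\begin{defn}
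An \emph{expression} is built from $0$, $\suc$, identities $\id$, the maps
$\omega:X\to\one$, and projections $\pi_i:X_1\times\dots\times X_k\to X_i$, by
composition and by products
$f_1\times\dots\times f_k:x\mapsto(f_1(x),\dots,f_k(x))$.
A map given by an expression is \emph{generated}. Its \emph{size} is the least
number of vertices in the syntax tree of such an expression.
\end{defn}

\begin{defn}
A \emph{diagram} consists of finitely many sets, called \emph{nodes}, and
finitely many \emph{arrows}. Different nodes may be copies of the same set.
An arrow from $X$ to $Y$ is either the image map $A\mapsto f(A)$ of a generated
$f:X\to Y$, or the inverse image map $A\mapsto f^{-1}(A)$ of a generated
$f:Y\to X$. Its size is that of $f$, and the size of the diagram is the sum
over its arrows. Each node is a \emph{union node} or an \emph{intersection
node}, and some copies of $\one$ are designated as \emph{sources}.
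\end{defn}

\begin{defn}
A \emph{cross section} $s$ assigns a subset $s(X)\subset X$ to each node, so
that $s(X)=\one$ at the sources and, at each node $Y$ that has incoming arrows,
\begin{equation}\label{eq:section}
s(Y)=\bigcup_{\varphi\text{ from }X\text{ to }Y}\varphi(s(X))
\qquad\text{or}\qquad
s(Y)=\bigcap_{\varphi\text{ from }X\text{ to }Y}\varphi(s(X)),
\end{equation}
according to the kind of $Y$. The diagram \emph{represents} $A$ at a node $T$
if every cross section has $s(T)=A$. The \emph{structural information} $I(A)$
is the least size of a diagram representing $A$.
\end{defn}

A string $\sigma=\sigma[0]\cdots\sigma[n-1]\in\two^*$ is treated as the subset
\[
\bsigma=\{(i,\sigma[i])\mid i<n\}\cup\{(n,0),(n,1)\}\subset\N\times\N .
\]
A Turing machine $M$ has states $Q$, including $q_0,q_{\mathrm A},q_{\mathrm R}$
(initial, accepting, rejecting), a tape alphabet $\Theta$ containing $0$, $1$,
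and the blank $\bs$, and a transition function
$\delta:\Theta\times Q\to\Theta\times Q\times\{-1,1\}$. The tape is infinite to
the right; a left move at the first cell leaves the head in place.
We write $M(\sigma)=\tau$ if $M$ accepts $\sigma$ with the binary string
$\tau$, followed by blanks, on its tape. Finally,
$K_U(\sigma)=\min\{|p|\mid p\in\two^*,\ U(p)=\sigma\}$.

\subsection{Conventions}\label{sec:conv}

Statements about all diagrams require two points to be settled.
\begin{enumerate}[(a)]
\item \emph{No arrow enters a source.} The decoding proof in \cite{Ishikawa}
assumes this when it gives each variable exactly one defining constraint.
Without it, a cycle of arrows $0$, $\suc^{-1}$, $\omega$ through a source would
leave no cross section, and so would represent every set vacuously.
\item \emph{Maps are strictly typed.} The sets are built by finite products
from $\N$ and from arbitrary unstructured sets, such as $\one$.
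Each product comes with its list of factors, and domains and codomains must
match exactly. Thus inclusions and regroupings of factors are not free.
\end{enumerate}
The constructions in \cite{Ishikawa} use inclusions and regroupings
informally. We assume (a) in \ref{sec:read} and \ref{sec:code}, and (b) only in
\ref{sec:code}. The diagrams built for Theorems~\ref{thm:emulate} and
\ref{thm:upper} obey both conventions, so those theorems and
Corollary~\ref{cor:false} hold whether or not the conventions are imposed.

\section{Computation by Rules}\label{sec:rules}

A \emph{term} is a number $c$ or an expression $x+c$, where $c\in\N$ and $x$ is
a variable ranging over $\N$. A \emph{rule} has the form
\[
R(t)\from R_1(t_1),\dots,R_m(t_m)\qquad(m\ge0),
\]
where $R,R_j$ are relation symbols and $t,t_j$ are nonempty tuples of terms of
the appropriate lengths. We omit the arrow when $m=0$.

\begin{defn}
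A \emph{program} is a finite list of rules with two distinguished binary
symbols: the input $S$, which is never on the left of a rule, and the output
$T$. Its \emph{length} is the number of occurrences of relation symbols,
variables, and numbers in it, a number $c$ counting $c+1$ times.

Given $A\subset\N\times\N$, put $S^k=A$ for all $k$. For $R\ne S$, put
$R^0=\emptyset$, and let $R^{k+1}$ consist of the values of $t$, over all rules
for $R$ and all values of the variables such that $t_j\in R_j^k$ for every $j$.
These sets increase with $k$. We say that $R(y)$ is \emph{derived} if
$y\in R^k$ for some $k$, and call $\bigcup_kT^k$ the \emph{output} on $A$.
\end{defn}

For example, the single rule $R(x)\from R(x+1)$ derives nothing. The
corresponding equation $R=\suc^{-1}(R)$, however, also has the solution $\N$.
To exclude such solutions, we keep the stage $k$ as a coordinate.

\begin{prop}\label{prop:rules}
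For a program of length $\ell$ there is a diagram of size $O(\ell)$, with nodes
$S$ and $T$ that are copies of $\N\times\N$, having the following property.
For every $A\subset\N\times\N$ there is exactly one cross section with
$s(S)=A$, and its value $s(T)$ is the output on $A$.
\end{prop}

\begin{proof}
Add the rule $R(x_1,\dots,x_r)\from R(x_1,\dots,x_r)$ for each symbol $R\ne S$,
where $r$ is its arity. This changes no $R^k$, and ensures that $R$ has a rule.
Take a source, the nodes $S$ and $T$, and a union node $R^*=\N^{r+1}$ for each
$R\ne S$.

For each rule, with variables $x=(x_1,\dots,x_d)$, take an intersection node
$\N^{d+1}$ with coordinates $(x,k)$. It receives $\omega^{-1}$ from the source,
and one arrow for each premise: the inverse image under
$(x,k)\mapsto(t_j(x),k)$ from $R_j^*$ or, if $R_j=S$, the inverse image under
$(x,k)\mapsto t_j(x)$ from $S$. It sends to $R^*$ the image under
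\[
(x,k)\mapsto(t(x),k+1).
\]
Finally, join $T^*$ to $T$ by $\pi_1\times\pi_2$. Every coordinate of these
tuples is of the form $\suc^c\circ\pi_i$ or $\suc^c\circ0\circ\omega$
(with $\pi_1=\id$ if $d=0$), so the size is $O(\ell)$.

The values at $S$ and the $R^*$ determine those at the other nodes.
After substituting these, the equation at $R^*$ says that the slice of $s(R^*)$
with last coordinate $0$ is empty, and that slice $k+1$ is obtained from the
slices $k$ by the recursion defining $R^{k+1}$. By induction on $k$, the one
solution is $s(R^*)=\{(y,k)\mid y\in R^k\}$. Hence $s(T)=\bigcup_kT^k$.
\end{proof}

\section{Relation to Kolmogorov Complexity}\label{sec:kolm}

\subsection{Emulating Turing Machines}

\begin{thm}\label{thm:emulate}
For every Turing machine $M$ there is a diagram of size $O(|\Theta||Q|)$, with
nodes $S$ and $T$ that are copies of $\N\times\N$, in which each value of
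$s(S)$ extends to exactly one cross section. If $s(S)=\bsigma$, then
$s(T)=\bar\tau$ when $M(\sigma)=\tau$, and $s(T)=\emptyset$ when $M$ rejects
$\sigma$ or does not halt.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:rules}, it is enough to write a program.
Let $\Theta=\{0,\dots,b-1\}$. Write $\eps$ for the empty string and $a\cons w$
for the string $w$ with the letter $a$ put in front. Identify $\Theta^*$ with
$\N$ by the bijection given by $\eps=0$ and $a\cons w=b\cdot w+a+1$. The rules
\begin{equation}\label{eq:cons}
\begin{gathered}
P_0(0,1),\qquad P_0(w+1,z+1)\from P_{b-1}(w,z),\\
P_{a+1}(w,z+1)\from P_a(w,z)\quad(a<b-1)
\end{gathered}
\end{equation}
count through $z=1,2,\dots$ and derive $P_a(w,z)$ exactly when $z=a\cons w$.
We may therefore write $a\cons w$ in a rule, as an abbreviation for a new
variable $z$ with the added premise $P_a(w,z)$.

The input is read by the following rules, where $a\in\two$:
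\begin{equation}\label{eq:in}
\begin{aligned}
W(i,\eps)&\from S(i,0),\ S(i,1),\\
W(i,a\cons w)&\from S(i,a),\ W(i+1,w),\\
C_{q_0}(\eps,w)&\from W(0,w).
\end{aligned}
\end{equation}
On input $\bsigma$, they derive $W(i,w)$ exactly when $i\le|\sigma|$ and $w$ is
$\sigma$ without its first $i$ letters. So the last rule gives just
$C_{q_0}(\eps,\sigma)$.

Let $C_q(u,w)$ describe the configuration with state $q$ in which the tape
reads $u$ leftward from the cell before the head, and reads $w$, followed by
blanks, rightward from the head. The symbol $L_q$ has the same meaning, with a
left move still to be made. For the two halting states set
$\delta(a,q)=(a,q,-1)$, so that a halted machine just rewinds its tape.
For all $q\in Q$ and $a\in\Theta$, take the rules
\begin{equation}\label{eq:run}
\begin{aligned}
C_q(u,\bs\cons\eps)&\from C_q(u,\eps),\\
C_{q'}(a'\cons u,w)&\from C_q(u,a\cons w)&&\text{if }\delta(a,q)=(a',q',1),\\
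L_{q'}(u,a'\cons w)&\from C_q(u,a\cons w)&&\text{if }\delta(a,q)=(a',q',-1),\\
C_q(u,a\cons w)&\from L_q(a\cons u,w),\\
C_q(\eps,w)&\from L_q(\eps,w).
\end{aligned}
\end{equation}
The first rule makes the scanned blank explicit without changing the
configuration. Once the scanned letter is explicit, the others carry out
precisely the next step of $M$. By induction, every derived $C_q(u,w)$
describes a configuration of the run on $\sigma$, and every configuration of
that run is so described.

The output is written by the following rules, where $a\in\two$:
\begin{equation}\label{eq:out}
\begin{gathered}
V(0,w)\from C_{q_{\mathrm A}}(\eps,w),\qquad V(i+1,w)\from V(i,a\cons w),\\
T(i,a)\from V(i,a\cons w),\qquad T(i,a)\from V(i,\bs\cons w),\qquad
T(i,a)\from V(i,\eps).
\end{gathered}
\end{equation}
If $M$ does not accept, these derive nothing. If $M(\sigma)=\tau$, then
$V(0,w)$ is derived for some $w$, and every such $w$ is $\tau$ followed by zero
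or more blanks. The second rule removes the letters of $\tau$ one at a time.
The third gives the pairs $(i,\tau[i])$, and the last two give $(|\tau|,0)$ and
$(|\tau|,1)$. Thus the output is $\bar\tau$.
There are $O(|\Theta||Q|)$ rules, each of bounded length.
\end{proof}

\subsection{Supplying the Input}

\begin{thm}\label{thm:upper}
There is an absolute constant $c$ such that, whenever $M(p)=\sigma$,
\[
I(\bsigma)\le c\left(|\Theta||Q|+\frac{|p|}{\log(|p|+2)}\right).
\]
\end{thm}

\begin{proof}
We replace \eqref{eq:in} by rules that derive $C_{q_0}(\eps,p)$ without using
$S$. For $a\in\two$, the rules
\[
J(\eps,v,v),\qquad J(a\cons u,v,a\cons w)\from J(u,v,w)
\]
derive $J(u,v,w)$ exactly when $u$ is binary and $w$ is the concatenation $uv$.
Say that a unary symbol $N_\alpha$ \emph{names} the binary string $\alpha$ if
it is derived for $\alpha$ and nothing else. The rules $N_\eps(\eps)$ and
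$N_a(a\cons\eps)$ name the strings of length at most one. If $\alpha$ and
$\beta$ have names, one more rule names $\alpha\beta$:
\[
N_{\alpha\beta}(w)\from N_\alpha(u),\ N_\beta(v),\ J(u,v,w).
\]
Let $n=|p|$ and $h=\lceil\frac12\log(n+2)\rceil$. Name all binary strings of
length at most $h$, using fewer than $2^{h+1}\le4\sqrt{n+2}$ rules. Cut $p$ into
$\lceil n/h\rceil$ such strings, and join them with at most $n/h$ further
rules. Then add $C_{q_0}(\eps,w)\from N_p(w)$.

We have used $O(1+n/\log(n+2))$ rules of bounded length. Together with
\eqref{eq:cons}, \eqref{eq:run}, and \eqref{eq:out}, they have output $\bsigma$
on every input. Proposition~\ref{prop:rules} gives the diagram.
\end{proof}

In particular $I(\bsigma)\le c\,(|p|+|\Theta||Q|)$, which is Corollary~1 of
\cite{Ishikawa}.

\begin{cor}\label{cor:false}
Let $U$ be a universal machine. There is a constant $c_U$ such that
$I(\bsigma)\le6K_U(\sigma)+c_U$ for all $\sigma$. There are no constants $d,e$
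such that $K_U(\sigma)\le d\,I(\bsigma)+e$ for all $\sigma$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:upper} to $U$ and a shortest $p$. For each fixed
$\gamma>0$, it gives $I(\bsigma)\le\gamma K_U(\sigma)+O(1)$.
Take $\gamma=6$ for the first statement. If $d,e$ existed, we could assume
$d\ge1$ and take $\gamma=1/(2d)$, obtaining
$K_U(\sigma)\le K_U(\sigma)/2+O(1)$. Then $K_U$ would be bounded, although
finitely many inputs produce only finitely many strings.
\end{proof}

\subsection{Reading Cross Sections}\label{sec:read}

An \emph{effective description} of a diagram gives its graph, with the kinds of
nodes and arrows and the sources marked, and algorithms that enumerate the
nodes and evaluate the maps. For nodes that are products of $\N$ and finite
sets, simply listing the sets and expressions provides one.

\begin{thm}\label{thm:read}
Assume convention (a). There is a Turing machine that, given an effective
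description of a diagram and a node $T=\N\times\N$ at which it represents some
$\bsigma$, outputs $\sigma$.
\end{thm}

\begin{proof}
Let $s_0$ be $\one$ at the sources and empty elsewhere. Obtain $s_{k+1}$ by
evaluating the right-hand sides of \eqref{eq:section} at $s_k$, leaving nodes
without incoming arrows unchanged. Images, inverse images, finite unions, and
finite intersections are monotone and commute with increasing unions.
Hence the $s_k$ increase, their union $s_\infty$ is a cross section, and
$s_\infty(T)=\bsigma$. The same four operations effectively preserve recursive
enumerability, so we can enumerate $s_k(T)$ uniformly in $k$, and thus
$\bsigma$. Do so until, for some $n$, both $(n,0)$ and $(n,1)$ have appeared,
along with a pair $(i,a_i)$ for each $i<n$. Then $\sigma=a_0\cdots a_{n-1}$.
\end{proof}

This completes the proof of I--III and the refutation of IV.

\subsection{Encoding Diagrams}\label{sec:code}

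To replace IV, we must count the bits in a description. The size of a diagram
puts no bound on its sets or on the subscripts of its projections, so we leave
out the former and rename the latter. The \emph{skeleton} of a diagram is its
marked graph, with $T$ distinguished and a smallest expression written on each
arrow, but with all sets erased, including the domains and codomains inside the
expressions.

\begin{thm}\label{thm:lower}
Assume conventions (a) and (b). For every universal machine $U$ there are
constants $d_U,e_U$ such that, for all $\sigma$,
\[
K_U(\sigma)\le d_U\,I(\bsigma)\log(I(\bsigma)+2)+e_U .
\]
Consequently, when $K_U(\sigma)$ is large enough, $I(\bsigma)$ lies between two
positive constant multiples of $K_U(\sigma)/\log K_U(\sigma)$.
\end{thm}

\begin{proof}
Take a diagram of size $n=I(\bsigma)$ representing $\bsigma$ at $T$. Delete the
arrows entering nodes that are empty sets, and then the isolated nodes other
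than $T$. The diagram still represents $\bsigma$. Its skeleton has at most $n$
arrows, $2n+1$ nodes, and $n$ vertices in its expressions. At most $n$
subscripts of projections occur, so a permutation of the positive integers
fixing $1,\dots,n+2$ makes them all at most $2n+2$. The renamed skeleton is then
a list of $O(n+1)$ numbers of size $O(n+1)$, which takes $O(n\log(n+2)+1)$
bits. By Lemma~\ref{lem:skeleton} below, we can enumerate $\bsigma$ from it, and
so compute $\sigma$ as in Theorem~\ref{thm:read}. This proves the inequality.

For the last statement, Theorem~\ref{thm:upper} gives the upper bound.
It also gives $I(\bsigma)+2\le K_U(\sigma)$ for large $K_U(\sigma)$, whence
$I(\bsigma)\ge(K_U(\sigma)-e_U)/(d_U\log K_U(\sigma))$.
\end{proof}

\begin{lem}\label{lem:skeleton}
Assume (a) and (b). There is an algorithm that enumerates $\bsigma$ from the
skeleton of any diagram that represents $\bsigma$ and has no arrow entering an
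empty set. If the diagram has size at most $n$, the result is unchanged when
the subscripts of projections are renamed by a permutation fixing
$1,\dots,n+2$.
\end{lem}

\begin{proof}
We run the skeleton on one fixed set. Let $\Omega$ be the set of finitely
supported functions from finite sequences of positive integers to $\N$.
View $u\in\Omega$ as a labelled tree with subtrees $u_1,u_2,\dots$.
Write $\langle v_1,\dots,v_k\rangle$ for the tree with root label $0$ whose
subtrees are $v_1,\dots,v_k$ followed by zero trees. Each expression $f$
defines a computable map $\hat f:\Omega\to\Omega$: the symbols $0$ and $\omega$
give the zero tree, $\suc$ adds one to the root label, $\pi_i$ gives $u_i$,
products are formed with $\langle\cdots\rangle$, and identity and composition
have their usual meaning. Define $\hat s_k$ by the iteration in
Theorem~\ref{thm:read}, with $\Omega$ at every node, $\hat f$ in place of $f$,
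and the zero tree alone at the sources. Then $\hat s_\infty(T)$ can be
enumerated from the skeleton.

For each nonempty set $X$, define $e:X\to\Omega$ and $r:\Omega\to X$ as follows.
For $X=\N$, the tree $e(m)$ has root label $m$ and zeros elsewhere, and $r$
reads the root label. For a product,
\[
e(x_1,\dots,x_k)=\langle e(x_1),\dots,e(x_k)\rangle,\qquad
r(u)=(r(u_1),\dots,r(u_k)).
\]
For an unstructured set, $e$ is constantly the zero tree and $r$ is any
constant map. If an expression $f$ has nonempty domain, all sets occurring in
it are nonempty, and
\[
e\circ f=\hat f\circ e,\qquad r\circ\hat f=f\circ r .
\]
Indeed, both identities hold for the five basic maps and are preserved by
composition and products. They give $e(f(A))=\hat f(e(A))$ and
$e(f^{-1}(A))\subset\hat f^{-1}(e(A))$, and the same for $r$ with $f$ and
$\hat f$ exchanged. Arrows leaving empty nodes contribute $\emptyset$ to both
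iterations. By induction on $k$, at each nonempty node,
\[
e(s_k(X))\subset\hat s_k(X),\qquad r(\hat s_k(X))\subset s_k(X).
\]
Since $r\circ e=\id$ on $T=\N\times\N$, we get
$r(\hat s_\infty(T))=s_\infty(T)=\bsigma$, which is the required enumeration.

Finally, a permutation $\rho$ fixing $1,\dots,n+2$ acts on sequences entry by
entry, and hence bijectively on $\Omega$. This action fixes the zero tree,
commutes with $\widehat{\suc}$ and with tuples of length at most $n$, and turns
$\hat\pi_i$ into $\hat\pi_{\rho(i)}$. It therefore carries the iteration for
the skeleton to that for the renamed skeleton. It also preserves
$r:\Omega\to\N\times\N$, which reads only the root labels of $u_1$ and $u_2$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:disc}

Could Theorem~\ref{thm:lower} do without convention (b)?
Suppose that $\N\times\N^k$, $\N^{k+1}$, and $\N^k\times\N$ were identified for
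free. For $k\ge1$, let $v$ range over $\N^k$ and $y$ over $\N^{k+1}$, and
consider
\begin{gather*}
E(y,y),\qquad Z(v)\from E((0,v),(v,0)),\qquad R(0,(1,v))\from Z(v),\\
R(i+1,(0,v))\from R(i,(v,0)),\qquad V(0,i)\from R(i,(v,1)).
\end{gather*}
Here $Z$ holds only of the zero vector, and $R(i,y)$ says that $y$ is the unit
vector with its $1$ in position $i\in\{0,\dots,k\}$. So the last rule derives
just $V(0,k)$. Put these rules in place of the first rule of \eqref{eq:out},
add \eqref{eq:cons} with $b=3$, and let $k$ be the number of a nonempty binary
string $\sigma$. The construction of Proposition~\ref{prop:rules}, with one
factor for each variable or argument, then represents $\bsigma$ with a size
independent of $k$. Under that reading, the string is hidden in a dimension and
$I$ is bounded on strings. Some convention on typing is thus necessary for any
lower bound that grows with $K_U$.

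\vspace{2ex}
\noindent{\bf Conclusion}

\noindent
Horn rules with a step counter give the emulation of Turing machines by
diagrams and the upper bound on structural information, and iteration from the
empty sets gives the decoder. The linear equivalence with Kolmogorov complexity
stated in \cite{Ishikawa} does not hold. Its purpose nevertheless survives
under conventions (a) and (b): for strings of large complexity, it is
$I\log I$ that agrees with $K_U$ up to constant factors.

\end{document}
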